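\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{\mathbb{IF}}
\newcommand{\Tan}{\bar{\mathscr{T}}(P)}

\title{On the Degree of Local Overidentification in Long-Term Causal Inference with a Continuous Latent Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many overidentifying restrictions the long-term causal inference model of Imbens, Kallus, Mao and Wang contains when its bridge equation contains none. Existing efficiency theory replaces the model by that equation. We derive the tangent space of the latent variable model itself, with a continuous confounder. Every local restriction says that the two treatment arms assign the same value to a moment of the latent propensity score, and we characterize the moments that count. When the true distribution has normal proxies, their number depends on the behavior of the selection link in the complex plane. It is (1) infinite for the logit; (2) exactly $\lfloor\sigma^{-2}\rfloor$ for the probit, where $\sigma$ is the proxy noise in units of the selection index; and (3) zero for the complementary log-log and Student links. Among these distributions, the long-term effect is a regular parameter only under the logit, and there the doubly robust estimator is inefficient outside an explicit degenerate case. We give the efficiency bound, a specification test, and an improved estimator.
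\end{abstract}

\section{Introduction}

Experiments usually end before the outcomes of interest are realized, while observational records last longer but are confounded. \citet{ikmw} combine the two sources by using early and late short-term outcomes as proxies for a persistent latent confounder. Their assumptions imply a conditional moment restriction, the bridge equation, whose solution identifies the long-term effect. Estimation and efficiency theory have since been built on this equation.

In the terminology of \citet{chensantos}, a model is locally overidentified when its tangent space has a nonzero orthogonal complement. The elements of that complement supply specification tests and variance reductions, and we call its dimension the \emph{degree} of local overidentification. \citet{chenxie} propose to study causal models in these terms by passing from the structural model to its implications for observables. They state that the long-term model is observationally equivalent to the bridge equation, and hence locally just identified whenever the adjoint of the associated operator is injective.

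Their conclusion is correct for the bridge equation, but the structural model says more. The experiment reveals how the short-term outcomes of self-selected units would have looked under the other treatment. Each treatment arm therefore carries its own information about selection, and the two arms must agree. We ask how much of this agreement is visible at the root-$n$ scale when the confounder is continuous, so that recovering any feature of it is an ill-posed problem.

Our first result gives the tangent space (Theorem \ref{thm:tangent}). Let $e(U)$ be the probability of treatment given the confounder $U$. Every local restriction equates two measurements of a moment $\E[f(e(U))]$, one from each arm. A function $f$ contributes exactly when its secant line between the propensity scores of two latent types can be estimated without bias from an early outcome of the first type and a late outcome of the second.

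Our second result counts these functions when the true distribution has normal proxies and selection follows a link function $\Lambda$ (Theorem \ref{thm:count}). The model remains nonparametric: normality and the link describe only the point at which it is examined. A restriction can exist only if $\Lambda$ extends to a meromorphic function of order at most two that omits a value. The logit omits $0$ and $1$, and it yields a restriction for every integer power of the latent odds other than the zeroth and first. The probit omits only $\infty$, and it yields a finite number of restrictions that falls to zero as the proxies become noisier. Other common links yield none. The bridge equation is locally just identified in all of these cases.

Our third result concerns the long-term effect at the same distributions (Theorem \ref{thm:bound}). It is regular if and only if the link is logistic. In that case, which covers the type of design simulated by \citet{chenxie}, the efficiency bound is strictly below the bound for the bridge equation unless four covariances vanish. With a scalar confounder, it is strictly lower whenever the confounder directly affects the long-term outcome.

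The closest efficiency results are Theorem 7 of \citet{ikmw} and Theorems 4 and 5 of \citet{chenxie}, which rest on the bridge equation. The same is true in the wider proximal literature, from \citet{cui} to \citet{yaoyin}. \citet{chenritz} treat long-term models without persistent confounding. \citet{kawato} recovers selection probabilities in a different design, in which the experiment measures the characteristic that drives selection. Recovering latent probabilities as eigenvalues is an idea of the measurement error literature \citep{hu,huschennach,kurokipearl}, and \citet{guo} compare it with the bridge approach. Those papers concern identification. Our tangent space calculation uses the score operator method of \citet{vdv}, and the kernels it produces are the divided differences of \citet{loewner}.

Two other precedents should be credited. \citet{stefanski} observed that only entire functions of a normal mean have unbiased estimators, and \citet{mccaffrey} constructed unbiased inverse logistic weights under normal measurement error. In binary panel models, \citet{chamberlain} showed that the logit is the only link with positive information, and \citet{bonhomme} studies moment conditions that eliminate latent heterogeneity. In that work the link or the measurement distribution is specified by the researcher. Here both are unknown.

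Section \ref{sec:review} sets out the model. Section \ref{sec:tangent} derives the tangent space, Section \ref{sec:count} counts the restrictions, and Section \ref{sec:gains} treats efficiency and testing. Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Review: The long-term model and its tangent space}\label{sec:review}

\paragraph{Structural model.} Let $D\in\{0,1\}$ be the treatment, and let $G\in\{E,O\}$ indicate the experimental or observational sample. The potential outcomes are $Y(d)$ and $S(d)=(S_1(d),S_2(d),S_3(d))$. We observe $W=(Y\one\{G=O\},S,D,G)\sim P$, where $Y=Y(D)$ and $S=S(D)$. There are no covariates. The three \emph{strata} $\{G=O\}$, $\{G=E,D=0\}$ and $\{G=E,D=1\}$ have positive probabilities $\pi_O$, $\pi_0$ and $\pi_1$. Expectations of potential outcomes refer to the observational population. For $d=0,1$, \citet{ikmw} assume:
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
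\item $(Y(d),S(d))\perp D\mid U,G=O$, and $e(U)=\Pp(D=1\mid U,G=O)\in(0,1)$.
\item $(Y(d),S(d),U)\perp D\mid G=E$.
\item $(S(d),U)\perp G$.
\item $(Y(d),S_3(d))\perp S_1(d)\mid S_2(d),U,G=O$.
\item If $\E[v(S_2,U)\mid S_1,S_2,D=d,G=O]=0$, then $v=0$ almost surely in that arm.
\item Some square integrable $h_d(S_3(d),S_2(d))$ satisfies $\E[Y(d)-h_d\mid S_2(d),U]=0$.
\end{enumerate}
These conditions identify the long-term effect $\mu=\E[Y(1)-Y(0)]$. They imply the bridge equation
\[
\E[Y-h_D(S_3,S_2)\mid S_1,S_2,D,G=O]=0.
\]
Let $K$ be the conditional expectation operator acting on $h$ in this equation, and $K^*$ its adjoint. The model defined by this equation alone is locally just identified when $K^*$ is injective.

\paragraph{Paths and tangent space.} A \emph{structural path} is a family of laws of $(W,U)$, indexed by $\theta\ge0$, that satisfies (1)--(6), starts at the true law, and is differentiable in quadratic mean there. If its score is $g$, the observable score is $\E[g\mid W]$. The tangent space $\Tan$ is the closed linear span of the observable scores. The degree of local overidentification is the dimension of its complement $\Tan^\perp$ in $L_0^2(P)$.

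A structural path is \emph{bounded} if its likelihood ratio is uniformly $1+\theta g+O(\theta^2)$ with $g$ bounded. We will see that bounded paths generate $\Tan$. We call $\mu$ \emph{regular} if it has an influence function, that is, an element of $L_0^2(P)$ whose inner product with $g$ equals $d\mu/d\theta$ along every bounded path. The efficiency bound is the smallest variance of an influence function.

\citet{chenxie} allow any differentiable path of observable laws in the model. Structural paths induce such paths, so our just-identification results also hold under their definition. Our counts refer to structural paths. They persist if one adds observable paths along which the relevant bridge functions move smoothly, as explained after Lemma \ref{lm:powers}.

\paragraph{A finite demonstration.} The following example needs no convention about paths. Let $S_2$ be constant, and let $S_1$ and $S_3$ each take $k\ge2$ values. Consider the tables
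\[
E_d=\big[\Pp(S_1=j,S_3=l\mid D=d,G=E)\big],\qquad
O_d=\big[\Pp(S_1=j,S_3=l,D=d\mid G=O)\big].
\]
Suppose that all cells are positive and both $O_d$ are invertible, so that $K$ is bijective. By (1) and (5), $U$ takes at most $k$ values, and by invertibility it takes exactly $k$. Write $p$ for their probabilities, $e_1=e$ and $e_0=1-e$. Then $E_d=M_d\operatorname{diag}(p)\tilde M_d'$ and $O_d=M_d\operatorname{diag}(pe_d)\tilde M_d'$, where $M_d$ and $\tilde M_d$ are the invertible matrices of proxy probabilities given $U$. The eigenvalues of $O_dE_d^{-1}$ are thus the values of $e_d$, and
\[
\operatorname{tr}(O_1E_1^{-1})+\operatorname{tr}(O_0E_0^{-1})=k.
\]
This holds at every law in the model near $P$. Moving mass between two cells of $O_1$ can violate it to first order, because the entries of $E_1^{-1}$ are not all equal. So $P$ is locally overidentified although $K$ is bijective.

Lemma 2 and Theorem 4 of \citet{chenxie} therefore do not hold for the model (1)--(6). The construction in the proof of that lemma gives both experimental arms the observational distribution of $S$, and so does not reproduce the experimental data. With a continuous confounder, the inverses above are unbounded and the traces do not exist. It is then unclear whether any restriction survives.

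\section{Overidentifying restrictions with a continuous confounder}\label{sec:tangent}

The following conditions are imposed on the true law only.

\begin{assumption}\label{as:reg}
Conditions (1)--(6) hold, and for $d=0,1$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $U$ has a positive Lebesgue density on $\R^m$, and $e$ is continuous and maps open sets to open sets.
\item Given $(S_2(d),U)$, the outcomes $S_1(d)$ and $S_3(d)$ have positive, jointly continuous Lebesgue densities $a_d(s_1\mid s_2,u)$ and $b_d(s_3\mid s_2,u)$. The laws of $S_2(d)$ given $U$, and of $Y(d)$ given $(S_3(d),S_2(d),U)$, have positive densities with respect to fixed $\sigma$-finite measures.
\item Fix any $s_2$. If $v$ is integrable and $\int a_d(s\mid s_2,u)v(u)\,du=0$ for almost every $s$, then $v=0$ a.e. If $\int a_d(s\mid s_2,u)w(s)\,ds$ converges absolutely and vanishes for almost every $u$, then $w=0$ a.e. The same holds for $b_d$.
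\item Let $o_d(s_1,s_3\mid s_2)$ be the conditional density given $D=d$ and $G=O$. For each $s_2$, the map $(u,u')\mapsto a_d(\cdot\mid s_2,u)\,b_d(\cdot\mid s_2,u')/\sqrt{o_d}$ is continuous into $L^2(ds_1ds_3)$.
\item $Y(d)$ is square integrable. Some bounded function $\chi_d$ of $(Y(d),S_3(d),S_2(d),U)$ satisfies $\E[\chi_d\mid S_3(d),S_2(d),U]=0$ and $\E[\chi_dY(d)\mid S_2(d),U]=1$.
\end{enumerate}
\end{assumption}

Part (iii) says that each proxy and the confounder are complete for one another. Conditioning on $U$ shows that it makes $K$ and $K^*$ injective, so the bridge equation contributes no restriction. Part (v) asks for residual variation in $Y(d)$. With an independent normal error $\epsilon$, one can take $\chi_d=\operatorname{sign}(\epsilon)/\E|\epsilon|$.

Define the observable weights
\[
\alpha_d=\frac{\one\{G=E,D=d\}}{\pi_d},\qquad
\beta_1=\frac{\one\{G=O,D=1\}}{\pi_O},\qquad
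\beta_0=\alpha_0-\frac{\one\{G=O,D=0\}}{\pi_O}.
\]
Conditions (1)--(3) give, in both arms,
\begin{equation}\label{eq:weights}
\E[\alpha_dv(S,U)]=\E[v(S(d),U)],\qquad \E[\beta_dv(S,U)]=\E[e(U)v(S(d),U)].\tag{3.1}
\end{equation}
For a function $v$ of $S$, let
\[
\bar v(u,u')=\iint v(s_1,s_2,s_3)\,a_d(s_1\mid s_2,u)\,b_d(s_3\mid s_2,u')\,ds_1ds_3,
\]
with the dependence on $(d,s_2)$ suppressed. This is the mean of $v$ when the early outcome comes from type $u$ and the late outcome from type $u'$. Write $f[t,t']=(f(t)-f(t'))/(t-t')$ and $f[t,t]=f'(t)$.

\begin{definition}
A continuously differentiable function $f$ on the open interval $e(\R^m)$ is \emph{admissible} if, for $d=0,1$, there are functions $\phi_d,\psi_d$ of $S$ such that $m_d=\alpha_d\phi_d+\beta_d\psi_d\in L^2(P)$ and, for almost every $s_2$,
\begin{equation}\label{eq:secant}
\bar\phi_d(u,u')+t\,\bar\psi_d(u,u')=f(e(u))+f[e(u),e(u')]\,(t-e(u))\quad\text{for all }u,u',t.\tag{3.2}
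\end{equation}
In that case, $\xi_f$ denotes $m_1-m_0$ centered within each stratum.
\end{definition}

The right side of \eqref{eq:secant} is the secant line of $f$ through $e(u)$ and $e(u')$. Setting $u'=u$ and $t=e(u)$, and using \eqref{eq:weights}, gives
\[
\E[m_1]=\E[f(e(U))]=\E[m_0].
\]
Thus $\xi_f$ compares two measurements of the same feature of the latent propensity score.

\begin{theorem}\label{thm:tangent}
Under Assumption \ref{as:reg},
\[
\Tan^\perp=\{\xi_f: f\text{ is admissible}\}.
\]
The map $f\mapsto\xi_f$ is well defined and linear, and its kernel consists of the affine functions. In particular, $P$ is locally just identified if and only if every admissible function is affine.
\end{theorem}

None of these restrictions involves $Y$, so they can be examined before the long-term outcome is observed.

For some functions, the secant line separates into products of functions of $u$ and $u'$. Let $\ell_0,\ell_1$ be linearly independent affine functions with $\ell_0>0$ on $(0,1)$, and put $\rho=\ell_1/\ell_0$. The main cases are $\rho(t)=t$, $t/(1-t)$ and $(1-t)/t$. We call $q_{d,j}(S_1,S_2)$ and $\tilde q_{d,j}(S_3,S_2)$ \emph{bridges of order $j$} if, evaluated at $S(d)$, they have finite fourth moments and
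\[
\E[q_{d,j}\mid S_2(d),U]=\E[\tilde q_{d,j}\mid S_2(d),U]=\rho(e(U))^j.
\]
Set $q_{d,0}=\tilde q_{d,0}=1$, and let $\omega_{d,j}=\ell_j(0)\alpha_d+\{\ell_j(1)-\ell_j(0)\}\beta_d$ for $j=0,1$. By \eqref{eq:weights} and Assumption \ref{as:reg}(iii), bridges that exist are the unique solutions of the observable recursions
\begin{equation}\label{eq:recursion}
\E[\omega_{d,0}q_{d,j}-\omega_{d,1}q_{d,j-1}\mid S_3,S_2]=0,\qquad
\E[\omega_{d,0}\tilde q_{d,j}-\omega_{d,1}\tilde q_{d,j-1}\mid S_1,S_2]=0.\tag{3.3}
\end{equation}

\begin{lemma}\label{lm:powers}
Let $k\ge2$ and $f=\ell_0\rho^k$. Suppose that bridges of orders $1,\dots,k-1$ exist in both arms, and put
\begin{equation}\label{eq:moment}
m_d=\omega_{d,1}\sum_{j=0}^{k-1}q_{d,j}\tilde q_{d,k-1-j}-\omega_{d,0}\sum_{j=1}^{k-1}q_{d,j}\tilde q_{d,k-j}.\tag{3.4}
\end{equation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Under Assumption \ref{as:reg}, $f$ is admissible with these $m_0,m_1$.
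\item Under (1)--(4) alone, let $m_d'$ be obtained by replacing the bridges of positive order with square integrable functions $q'_{d,j}(S_1,S_2)$ and $\tilde q'_{d,l}(S_3,S_2)$. Then
\[
\big|\E[m'_d]-\E[f(e(U))]\big|\le C\sum_{j,l=1}^{k-1}\|q'_{d,j}-q_{d,j}\|_2\,\|\tilde q'_{d,l}-\tilde q_{d,l}\|_2,
\]
where the norms refer to the law of $S(d)$ and $C$ depends only on $\ell_0,\ell_1$.
\end{enumerate}
\end{lemma}

Part (b) shows that these restrictions do not depend on a particular representation of $U$. Take any differentiable path $P_\theta$ of observable laws in the model. Suppose that its bridges lie within $o(\theta^{1/2})$ of those at $P$, in the $L^2$ norms of $P_\theta$, and that $m_0,m_1$ keep bounded second moments. Applying (b) at $P_\theta$ shows that the three stratum means making up $\E[m_1-m_0]$ sum to $o(\theta)$. The score of the path is therefore orthogonal to $\xi_f$.

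\section{Logit, probit, and other selection links}\label{sec:count}

We call the true law a \emph{Gaussian design} if it satisfies (1)--(4) and the following conditions.
\begin{itemize}[itemsep=0pt]
\item $(U,S(d))$ is nondegenerate normal, with the same covariance matrix for both $d$.
\item For $j=1,3$, the coefficient on $U$ in the regression of $S_j(d)$ on $(S_2(d),U)$ is an invertible square matrix.
\item $Y(d)$ is an affine function of $(S_3(d),S_2(d))$, plus $\zeta_d'U$, plus an independent nondegenerate normal error.
\item $e(U)=\Lambda(X)$, where $X=\kappa_0+\kappa'U$ with $\kappa\ne0$, and $\Lambda:\R\to(0,1)$ is continuous and strictly increasing.
\end{itemize}
Invertible transformations of the individual outcomes $S_j$ do not affect what follows. With covariates held fixed and invertible loadings, the simulation design of \citet{chenxie} is therefore covered, with a logistic link.

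Inverting the two regressions gives, in each arm, affine functions $Z_j$ of $(S_j,S_2)$ such that
\[
Z_j=U+\eta_j,\qquad \eta_j\sim N(0,\Sigma_j),\qquad j=1,3,
\]
where $\eta_1$, $\eta_3$ and $(U,S_2(d))$ are independent. Then $X_j=\kappa_0+\kappa'Z_j$ measures the selection index with error variance $\sigma_j^2=\kappa'\Sigma_j\kappa$. Let $\sigma=\max(\sigma_1,\sigma_3)$. The outcome bridge $h_d$ is obtained by replacing $U$ with $Z_3$ in the regression function of $Y(d)$.

\begin{theorem}\label{thm:count}
Every Gaussian design satisfies Assumption \ref{as:reg}. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $P$ is locally overidentified, then $\Lambda$ extends to a meromorphic function on $\C$, of order at most two, that omits a value in $\C\cup\{\infty\}$.
\item If $\Lambda$ is the standard normal distribution function $\Phi$, the admissible functions are the polynomials of degree at most $1+\lfloor\sigma^{-2}\rfloor$. The degree of local overidentification is
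\[
\lfloor\sigma^{-2}\rfloor .
\]
\item If $\Lambda(x)=1/(1+\exp(-x))$, the function $f_k(t)=t^k(1-t)^{1-k}$, $k\in\R$, is admissible if and only if $k$ is an integer. With $\xi_k=\xi_{f_k}$,
\[
\Tan^\perp=\overline{\operatorname{span}}\,\{\xi_k:k\in\mathbb Z\setminus\{0,1\}\},
\]
and the degree of local overidentification is infinite for every $\sigma$.
\end{enumerate}
\end{theorem}

Part (a) gives local just-identification for every link that is not real analytic. It does so for the complementary log-log link $1-\exp(-\exp x)$, which has infinite order. It also does so for every Student link, including the Cauchy, since the density either has branch points or is rational with a nonzero residue.

The degree can be very sensitive to the link. The skewed logit $(1+\exp(-x))^{-a}$, $a>0$, is not meromorphic unless $a$ is an integer, so it gives degree zero for all other $a$. For integer $a$, every power of $1/\Lambda$ is a finite sum of exponentials, and Lemma \ref{lm:powers} with $\rho(t)=1/t$ gives infinite degree.

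The probit count has a simple source. The function $\Phi^j$ is the distribution function of the maximum of $j$ independent standard normal variables. That maximum is their average, which has variance $1/j$, plus an independent nonnegative variable. Normal noise can therefore be removed from $\Phi^j$ up to variance $1/j$ and no further. When $1/2<\sigma^2\le1$, the only restriction left is that both arms give the same value of $\E[e(U)^2]$.

Under the logit, the bridges for the powers of the odds $r=\exp X$ are
\begin{equation}\label{eq:expbridges}
q_j=\exp(jX_1-j^2\sigma_1^2/2),\qquad \tilde q_j=\exp(jX_3-j^2\sigma_3^2/2).\tag{4.1}
\end{equation}
They exist for every real $j$. Only integer powers give restrictions, because only for integer $k$ is $(\exp(kx)-\exp(kx'))/(\exp x-\exp x')$ entire.

\section{Efficiency gains and specification testing}\label{sec:gains}

In the logit design, the doubly robust estimator of \citet{ikmw} has influence function
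\[
\IF=\sum_{d=0}^1(2d-1)\Big\{\alpha_d\big(h_d-\E[Y(d)]\big)+\frac{\one\{G=O,D=d\}}{\pi_O}(1+q_{1-2d})(Y-h_d)\Big\}.
\]
Since $K^*$ is injective, this is the only influence function in the model defined by the bridge equation, and $\E[\IF^2]$ is the bound for that model. Define, under treatment $d$,
\[
\gamma_d=\operatorname{Cov}(h_d,X_1+X_3),\qquad \delta_d=\operatorname{Cov}(Y(d)-h_d,X_3)=-\zeta_d'\Sigma_3\kappa .
\]

\begin{theorem}\label{thm:bound}
Consider a Gaussian design.
\begin{enumerate}[label=(\alph*)]
\item The effect $\mu$ is regular if and only if $\log\{\Lambda/(1-\Lambda)\}$ is affine.
\item Under the logit, the efficient influence function is the residual from projecting $\IF$ on the closed span of $\{\xi_k:k\in\mathbb Z\setminus\{0,1\}\}$. The efficiency bound is strictly smaller than $\E[\IF^2]$ unless $\gamma_0=\gamma_1=\delta_0=\delta_1=0$, in which case the two are equal.
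\end{enumerate}
\end{theorem}

The proof of (a) first shows that both inverse propensity scores must have bridges. This is the analogue, for the latent variable model, of the range condition of \citet{severini}. With normal proxies, that condition leaves only one link. For (b), note that when $U$ is scalar, $\delta_d\ne0$ exactly when $U$ enters the equation for $Y(d)$ directly. This is the persistent confounding that the model is meant to handle.

\paragraph{Numerical illustration.} Let $U=X\sim N(0,v)$, $\sigma_1=\sigma_3=\sigma$, and $Y(d)=\zeta_dX+\epsilon_d$, so that $h_d=\zeta_dX_3$. Let $\pi_0=\pi_1\to0$, as with a balanced experiment and a much larger observational sample. Normal moment generating functions show that the share of $\E[\IF^2]$ removed by $\xi_2$ alone tends to
\[
\frac{(2v+\sigma^2)^2\{\zeta_0\exp(v/2)-\zeta_1\exp(2v)\}^2}{(\zeta_0^2+\zeta_1^2)(v+\sigma^2)V},
\]
where $V=\exp(4v)\{\exp(4v+2\sigma^2)-1\}+2\exp(v)\{\exp(v+\sigma^2)+\exp(v)-2\}$. For $v=1/4$ and $\sigma^2=1/20$, the share is 2\%, 39\% and 55\% at $(\zeta_1,\zeta_0)=(1,1)$, $(1,0)$ and $(1,-1)$. In this example the gain is large when the treatment effect varies with the confounder.

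\paragraph{Implementation.} The restrictions can be used without normality. Choose finitely many functions of the form in Lemma \ref{lm:powers}, linearly independent modulo affine functions. Let $\xi$ collect their $\xi_f$, and let $\Omega=\E[\xi\xi']$. Split each stratum of an iid sample of size $n$ in half. Estimate the bridges on one half, for example from \eqref{eq:recursion}, and average $m_1-m_0$ on the other, with sample frequencies in place of $\pi_O,\pi_0,\pi_1$. Exchange the halves and average the two results to obtain the vector $\hat T$. This is cross-fitting as in \citet{dml}.

\begin{theorem}\label{thm:feasible}
Suppose that Assumption \ref{as:reg} holds and the required bridges exist. Suppose that their estimators are consistent in $L^4$, and that each product of $L^2$ errors in Lemma \ref{lm:powers}(b) is $o_P(n^{-1/2})$. Then $\sqrt n\,\hat T=n^{-1/2}\sum_{i=1}^n\xi(W_i)+o_P(1)$. If $\hat\Omega$ is consistent, then:
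\begin{enumerate}[label=(\alph*)]
\item Under local alternatives with score $g\in L_0^2(P)$, the statistic $n\hat T'\hat\Omega^{-1}\hat T$ converges in law to a chi-square variable with $\dim\xi$ degrees of freedom and noncentrality $\E[\xi g]'\Omega^{-1}\E[\xi g]$. The noncentrality is zero for $g\in\Tan$.
\item In the logit design, let $\hat\mu$ be asymptotically linear with influence function $\IF$, and let $\hat c$ be consistent for $c=\E[\xi\,\IF]$. Then $\hat\mu-\hat c'\hat\Omega^{-1}\hat T$ has influence function $\IF-c'\Omega^{-1}\xi$. Its variance decreases to the efficiency bound as the chosen functions increase to $\{f_k:k\in\mathbb Z\setminus\{0,1\}\}$.
\end{enumerate}
\end{theorem}

The rate conditions are high-level, and we do not verify them for a particular nonparametric first stage. Under the same conditions, each arm separately estimates $\E[f(e(U))]$ at the root-$n$ rate. Up to affine terms, $f_2+f_{-1}$ gives $\E[1/e(U)+1/(1-e(U))]$, a measure of latent selection that sensitivity analyses such as \citet{longstory} must postulate.

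\section{Conclusion}\label{sec:conclusion}

The long-term model can be locally overidentified even when its bridge equation is not. With a continuous confounder and mutually complete proxies, all of its local restrictions compare moments of the latent propensity score across treatment arms. Which moments can be compared is not determined by injectivity or by the dimensions of the proxies. With the same normal proxies, there may be infinitely many, finitely many, or none.

The results also bear on simulation practice. Among Gaussian designs, logistic selection is the only case in which the long-term effect is regular, so evidence from it need not extend to nearby links. Natural next steps are to allow covariates and to count the restrictions under proxy errors that are less smooth than the normal.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Technical proofs}

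Let $R$ denote the stratum, and order the variables as
\[
R,\quad U,\quad D\one\{G=O\},\quad S_2,\quad S_1,\quad S_3,\quad Y\one\{G=O\}.
\]
Conditions (1)--(4) say that the conditional law of each variable given its predecessors depends only on its \emph{parents}. There are none for $R$ and $U$. For the other five they are, in order, $(R,U)$, $(U,D)$, $(S_2,U,D)$, $(S_2,U,D)$ and $(S_3,S_2,U,D,G)$. Conversely, any such law with overlap extends to one satisfying (1)--(4), by drawing the two sets of potential outcomes independently given $U$.

Let $H_0,\dots,H_6$ be the spaces of square integrable functions of the respective variable and its parents that have mean zero given the parents. These spaces are mutually orthogonal. Let $\mathcal H$ be their sum.

\begin{lemma}\label{lm:scores}
Under Assumption \ref{as:reg}, the score of every structural path lies in $\mathcal H$, and the scores of bounded paths span a dense subspace of $\mathcal H$.
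\end{lemma}

\begin{proof}
Let $A$ be one of the seven variables, $B$ its predecessors and $C$ its parents. Take bounded $v(A,C)$ and $w(B)$ with mean zero given $C$ under the true law. Along a structural path,
\[
\E_\theta[vw]=\E_\theta\big[\E_\theta(v\mid C)\,\E_\theta(w\mid C)\big]=O(\theta^2),
\]
because the $L^2$ norm of each conditional mean is at most a constant times the Hellinger distance from the true law. So the score $g$ is orthogonal to $vw$. These products span a dense subspace of the complement of $L^2(A,C)+L^2(B)$ in $L^2(A,B)$. Hence $\E[g\mid A,B]-\E[g\mid B]$ is a function of $(A,C)$. Summing over the seven variables gives $g\in\mathcal H$.

For the second claim we must construct paths that preserve (5) and (6). For bounded $g$ in $H_0,\dots,H_3$, multiply the corresponding conditional law by $1+\theta g$. This changes neither $a_d$ nor the bridge, and (5) follows from Assumption \ref{as:reg}(iii).

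For $H_4$, fix $d$ and replace $a_d$ by $a_d+\theta w(s_1)v(s_2,u)$, where $w$ and $v$ are bounded with compact support and $\int w=0$. The scores $\one\{D=d\}wv/a_d$ are bounded. A function in $H_4$ orthogonal to all of them is constant in $s_1$, and hence zero. Condition (6) is unaffected.

Suppose that (5) fails at some $\theta>0$. On a set of $s_2$ of positive measure, there is then a nonzero integrable $p_\theta(u)$ with
\[
\int a_d\,p_\theta\,du=-\theta w\int vp_\theta\,du .
\]
By (iii), $\int vp_\theta\,du\neq0$, and $p=-p_\theta/(\theta\int vp_\theta\,du)$ is the unique integrable solution of $\int a_d\,p\,du=w$. Since $\int vp\,du=-1/\theta$, the value of $s_2$ determines $\theta$. The sets belonging to different $\theta$ are thus disjoint, so (5) fails for at most countably many $\theta$. Replace each of them by a value within $\theta^2$ at which (5) holds. The result is a bounded path with the same score.

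Finally, take a bounded $g$ in $H_5$ or $H_6$, supported on $D=d$, and view it as a function of the potential outcomes in that arm. Write $\E_*$ for expectation given $(S_2(d),U)$. Multiplying $g$ by indicators of events determined by $(S_2(d),U)$, we may assume that $\E_*[g(Y(d)-h_d)]$ is bounded. Such $g$ remain dense. For a bounded function $\dot h(S_3,S_2)$, multiply the conditional law of $(S_3(d),Y(d))$ by
\begin{equation}\label{eq:tilt}
1+\theta g+\theta\lambda_\theta\chi_d,\qquad
\lambda_\theta=\E_*[\dot h]-\E_*[g(Y(d)-h_d)]+\theta\,\E_*[g\dot h].
\end{equation}
Assumption \ref{as:reg}(v) and direct multiplication show that $h_d+\theta\dot h$ satisfies (6). The density $a_d$ is unchanged, so (5) holds. The score is $g+\one\{G=O,D=d\}\lambda_0\chi_d$. By (iii) for $b_d$, the functions $\E_*[\dot h]$ are dense in $L^2(S_2(d),U)$. So $\|\lambda_0\|_2$ can be made arbitrarily small.
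\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tangent}]
The observational law of $S$ in arm $d$ is dominated by a multiple of the experimental one. Hence $m_d\in L^2(P)$ implies that both $\phi_d$ and $\psi_d$ are square integrable in observational arm $d$. By (iv), for almost every $s_2$, the integrals $\bar\phi_d,\bar\psi_d$ converge absolutely and are continuous in $(u,u')$. Applying the second part of (iii) to $b_d$ and then to $a_d$ shows that they determine $\phi_d,\psi_d$. So $f\mapsto\xi_f$ is well defined and linear.

An affine $f$ has constant $\phi_0=\phi_1$ and $\psi_0=\psi_1$, so $m_1-m_0$ is a function of $R$ and $\xi_f=0$. Conversely, $\xi_f=0$ makes $\psi_1$ constant, so $f$ is affine.

By Lemma \ref{lm:scores}, $\Tan^\perp$ consists of the $\xi\in L_0^2(P)$ that are orthogonal to $\mathcal H$.

\emph{Step 1: the orthogonality conditions.} Orthogonality to $H_6$ says that
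\[
\int\xi(y,s_1,s_2,s_3,d,O)\,a_d(s_1\mid s_2,u)\,ds_1
\]
does not depend on $y$, almost everywhere. Apply (iii) to the difference between two values of $y$, using (ii) and Fubini's theorem. It follows that $\xi\perp H_6$ if and only if $\xi$ does not depend on $Y$.

Such a $\xi$ can be written uniquely as $m_1-m_0$ with $m_d=\alpha_d\phi_d+\beta_d\psi_d$. Indeed, this expression equals
\begin{equation}\label{eq:cells}
\frac{\phi_1}{\pi_1}\ \text{ on }\{G=E,D=1\},\qquad
-\frac{\phi_0+\psi_0}{\pi_0}\ \text{ on }\{G=E,D=0\},\qquad
\frac{\psi_D}{\pi_O}\ \text{ on }\{G=O\}.
\end{equation}
Put $J_d=\phi_d(S(d))+e(U)\psi_d(S(d))$ and $c_d(U)=\E[J_d\mid U]$. By \eqref{eq:weights}, orthogonality of $m_1-m_0$ to $H_3$, $H_4$ and $H_5$ is equivalent to
\begin{equation}\label{eq:onesided}
\E[J_d\mid S_3(d),S_2(d),U]=\E[J_d\mid S_1(d),S_2(d),U]=c_d(U),\qquad d=0,1.
\end{equation}
Orthogonality to $H_1$ and the constants is equivalent to $c_0=c_1$. Orthogonality to $H_2$ is equivalent to $\E[\psi_1(S(1))\mid U]=\E[\psi_0(S(0))\mid U]$.

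\emph{Step 2: necessity.} Let $\xi\perp\mathcal H$, and write $c=c_0=c_1$. Integrate the first conditional mean in \eqref{eq:onesided}, at $U=u$, against $b_d(\cdot\mid s_2,u')$. Integrate the second, at $U=u'$, against $a_d(\cdot\mid s_2,u)$. This gives
\begin{equation}\label{eq:two}
\bar\phi_d(u,u')+e(u)\bar\psi_d(u,u')=c(u),\qquad
\bar\phi_d(u,u')+e(u')\bar\psi_d(u,u')=c(u').
\end{equation}
By continuity, $c$ has a continuous version for which both identities hold at all $(u,u')$, for almost every $s_2$. Subtracting them yields
\[
c(u)-c(u')=\{e(u)-e(u')\}\,\bar\psi_d(u,u').
\]
Thus $c=f\circ e$ for some $f$, and $\bar\psi_d(u,u')=f[e(u),e(u')]$ whenever $e(u)\ne e(u')$.

Suppose that $e(u)=e(u')=t$ and $t_j\to t$ with $t_j\neq t$. Since $e$ is open, there are $u_j\to u'$ with $e(u_j)=t_j$. Then $f[t,t_j]=\bar\psi_d(u,u_j)\to\bar\psi_d(u,u')$, so $f'(t)=\bar\psi_d(u,u')$. Also $f'(t_j)=\bar\psi_d(u_j,u_j)\to f'(t)$. Hence $f$ is continuously differentiable and \eqref{eq:secant} holds. Since $\xi\perp H_0$, it is centered within strata, and $\xi=\xi_f$.

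\emph{Step 3: sufficiency.} Let $f$ be admissible. For fixed $u$ and almost every $s_2$, the function
\[
s_3\mapsto\int\{\phi_d+e(u)\psi_d\}\,a_d(s_1\mid s_2,u)\,ds_1-f(e(u))
\]
integrates to zero against every $b_d(\cdot\mid s_2,u')$, so it vanishes by (iii). The same argument applies with $S_1$ and $S_3$ exchanged. This gives \eqref{eq:onesided} with $c_0=c_1=f\circ e$. Moreover, $\E[\psi_d(S(d))\mid U]=f'(e(U))$ in both arms. By Step 1, $m_1-m_0$ is orthogonal to $H_1,\dots,H_6$. Centering within strata removes its component in $H_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:powers}]
(a) Fourth moments give $m_d\in L^2(P)$. Write $x=\rho(e(u))$ and $x'=\rho(e(u'))$. For the pair $(\phi_d,\psi_d)$ defined by \eqref{eq:moment},
\[
\bar\phi_d+t\bar\psi_d=\ell_1(t)\sum_{j=0}^{k-1}x^j(x')^{k-1-j}-\ell_0(t)\sum_{j=1}^{k-1}x^j(x')^{k-j}.
\]
At $t=e(u)$ we have $\ell_1(t)=x\ell_0(t)$, so the right side equals $\ell_0(t)x^k=f(t)$. The same holds at $t=e(u')$. It is therefore the secant line of $f$, and continuity extends the identity to all $(u,u')$.

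(b) By \eqref{eq:weights} and condition (4), $\E[m'_d]$ is computed by replacing $\omega_{d,j}$ with $\ell_j(e(U))$, and each function with its mean given $(S_2(d),U)$. Expand around the true bridges. The leading term is $\E[f(e(U))]$. The coefficient of the error in $q_{d,j}$ or $\tilde q_{d,j}$ is $\ell_1\rho^{k-1-j}-\ell_0\rho^{k-j}=0$. Only products of two errors remain. The bound follows from the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

Write $N_\Sigma$ for the centered normal density with nonsingular covariance $\Sigma$.

\begin{lemma}\label{lm:gauss}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $N_\Sigma*v$ converges absolutely and vanishes almost everywhere, then $v=0$ a.e.
\item Let $o$ be any location mixture of $N_\Sigma$. The map $z\mapsto N_\Sigma(\cdot-z)/\sqrt o$ is continuous into $L^2$. For $v\in L^2(o)$, the function $N_\Sigma*v$ is entire and
\[
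|N_\Sigma*v(z)|\le\|v\|_{L^2(o)}\exp\{C(1+|z|^2)\},
\]
where $C$ does not depend on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $N_\Sigma(x-z)=N_\Sigma(x)\exp(z'\Sigma^{-1}x-z'\Sigma^{-1}z/2)$. The domain of absolute convergence of a Laplace transform is convex, so in (a) it is the whole space. Uniqueness of Laplace transforms gives $v=0$.

For (b), the mixing law charges some ball, so $o(x)\ge c\exp(-C|x|)N_\Sigma(x)$ for some $c,C>0$. Hence $\int|N_\Sigma(x-z)|^2/o(x)\,dx\le\exp\{C'(1+|z|^2)\}$ for complex $z$, with an integrable envelope on each bounded set of $z$. Dominated convergence and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Use the coordinates $(Z_1,S_2,Z_3)$ in each arm. Parts (i), (ii) and (v) of Assumption \ref{as:reg} are immediate, and $h_d$ was given in Section \ref{sec:count}. Lemma \ref{lm:gauss} gives (iii), and hence (5), as well as (iv).

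Let $f$ be admissible. The bar operation is convolution with the law of $(\eta_1,\eta_3)$, whatever the value of $(d,s_2)$. The right side of \eqref{eq:secant} does not involve $(d,s_2)$, and it is unchanged when $u$ or $u'$ is translated in a direction orthogonal to $\kappa$. By Lemma \ref{lm:gauss}(a), $\phi_d$ and $\psi_d$ share these invariances. So they are functions $\phi,\psi$ of $(X_1,X_3)$, the same in both arms.

Regard $\bar\phi,\bar\psi$ as functions of the two index values. By Lemma \ref{lm:gauss}(b), they extend to entire functions on $\C^2$, bounded by $\exp\{C(1+|z|^2+|w|^2)\}$. With $c=f\circ\Lambda$, we have for real $z,w$
\begin{equation}\label{eq:complex}
\bar\phi(z,w)+\Lambda(z)\bar\psi(z,w)=c(z),\qquad
\bar\phi(z,w)+\Lambda(w)\bar\psi(z,w)=c(w).
\end{equation}

(a) By Theorem \ref{thm:tangent}, some admissible $f$ is not affine. Then $f[t,t']$ is nonconstant in each argument, for every value of the other. Choose real $w_1,w_2$ with $\bar\psi(\cdot,w_1)\not\equiv\bar\psi(\cdot,w_2)$. The first identity in \eqref{eq:complex} gives
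\[
\Lambda(z)=-\frac{\bar\phi(z,w_1)-\bar\phi(z,w_2)}{\bar\psi(z,w_1)-\bar\psi(z,w_2)}.
\]
So $\Lambda$ extends to a meromorphic function of order at most two. Extend $c$ as $\bar\phi(z,z)+\Lambda(z)\bar\psi(z,z)$. By the identity theorem, \eqref{eq:complex} holds on $\C^2$ away from the poles of $\Lambda$. In particular,
\begin{equation}\label{eq:fibers}
\Lambda(z)=\Lambda(w)\ne\infty\quad\Longrightarrow\quad c(z)=c(w).
\end{equation}

Suppose that $\Lambda$ omits no value. The images under $\Lambda$ of the open discs centered at zero form an increasing open cover of the Riemann sphere. By compactness, one disc $\Delta$ is mapped onto the sphere. Now
\[
\bar\psi(z,w_1)=\frac{c(z)-c(w_1)}{\Lambda(z)-\Lambda(w_1)}
\]
outside the discrete set where $\Lambda(z)\in\{\Lambda(w_1),\infty\}$. By \eqref{eq:fibers}, every value that $\bar\psi(\cdot,w_1)$ takes outside that set is also taken on $\Delta$. This entire function is therefore bounded, and hence constant. Then $f$ is affine, a contradiction.

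(b) Let $f$ be admissible. We first show that it is a polynomial. The function $\Phi$ is entire and $\Phi'$ has no zeros. If $\Phi$ omitted a finite value $t$, it would also omit $1-t$, since $\Phi(-z)=1-\Phi(z)$. Picard's theorem would force $t=1/2=\Phi(0)$. So $\Phi$ maps $\C$ onto $\C$ and is locally invertible. As in (a), $c$ extends to an entire function satisfying \eqref{eq:fibers}. Hence $f$ extends to an entire function with $c=f\circ\Phi$.

Write $M(s,F)=\max_{|z|=s}|F(z)|$. We use the following inequality of \citet{polya}. There is a constant $\varepsilon>0$ such that, for entire $F_1,F_2$ with $F_2(0)=0$ and all $s>0$,
\[
M(s,F_1\circ F_2)\ge M\big(\varepsilon M(s/2,F_2),F_1\big).
\]
Take $F_1=f(1/2+\cdot)$ and $F_2=\Phi-1/2$. Evaluating $F_2$ on the imaginary axis gives $M(s/2,F_2)\ge\exp(s^2/12)$ for large $s$. On the other hand, $M(s,c)\le\exp\{C(1+s^2)\}$. Thus $f$ grows at most polynomially, and so it is a polynomial.

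Let $Q_j$ be the distribution function of the maximum minus the average of $j$ independent standard normal variables. The average is independent of the deviations from it, so
\begin{equation}\label{eq:max}
\Phi^j=N_{1/j}*Q_j .
\end{equation}
The function $Q_j$ vanishes on $(-\infty,0)$ and tends to one at $+\infty$. It is therefore not almost everywhere equal to a real analytic function.

Let $f$ have degree $k+1\ge2$, and suppose that $\sigma_1^2>1/k$. Fix a real $w$, and put $q(x)=\int\psi(x,x_3)N_{\sigma_3^2}(x_3-w)\,dx_3$. Then
\[
N_{\sigma_1^2}*q=f[\Phi(\cdot),\Phi(w)]=\sum_{j=0}^kp_j\Phi^j,\qquad p_k\ne0,
\]
with absolute convergence on the left. By \eqref{eq:max}, both sides are convolutions with $N_{1/k}$. Lemma \ref{lm:gauss}(a) allows us to cancel it:
\[
p_kQ_k=N_{\sigma_1^2-1/k}*q-p_0-\sum_{j=1}^{k-1}p_j\,N_{1/j-1/k}*Q_j\quad\text{a.e.}
\]
The right side is real analytic, which is a contradiction. The same argument applies to $\sigma_3$, so $k\le\sigma^{-2}$.

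Conversely, let $1\le j\le\sigma^{-2}$. By \eqref{eq:max}, $(N_{1/j-\sigma_1^2}*Q_j)(X_1)$ and $(N_{1/j-\sigma_3^2}*Q_j)(X_3)$ are bounded bridges of order $j$ for $\rho(t)=t$. Here convolution with $N_0$ is the identity. Lemma \ref{lm:powers} shows that $t^{k+1}$ is admissible for $1\le k\le\sigma^{-2}$. The count follows from Theorem \ref{thm:tangent}.

(c) For integers $k\ge2$, admissibility follows from Lemma \ref{lm:powers} with $(\ell_0,\ell_1)=(1-t,t)$ and the bridges \eqref{eq:expbridges}. For integers $k\le-1$, exchange $\ell_0$ and $\ell_1$ and use the power $1-k$. The functions $f_0,f_1$ span the affine functions, and all the $f_k$ are linearly independent. So the degree is infinite.

Now let $f$ be any admissible function, and put $A=\bar\phi+\bar\psi$ and $B=\bar\phi$. With $r=\exp z$ and $r'=\exp w$, \eqref{eq:complex} becomes
\[
rA(z,w)+B(z,w)=L(z),\qquad r'A(z,w)+B(z,w)=L(w),
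\]
where $L(z)=(1+\exp z)c(z)$. The first identity extends $L$ to an entire function, and both then hold on $\C^2$. Taking $w=z+2\pi\mathrm i$ shows that $L$ has period $2\pi\mathrm i$. For $f=f_k$ we have $L(z)=\exp(kz)$, so $k$ must be an integer.

In general, $L=\sum_{k\in\mathbb Z}p_kr^k$ is a Laurent series converging for all $r\ne0$. Solving the two equations gives, locally uniformly,
\[
A=\sum_kp_kA_k,\qquad B=\sum_kp_kB_k,\qquad A_k=\frac{r^k-(r')^k}{r-r'},\qquad B_k=-rr'A_{k-1}.
\]
Here $A_k$ and $B_k$ are the kernels belonging to $f_k$. They are homogeneous Laurent polynomials in $(r,r')$ of degrees $k-1$ and $k$. It remains to prove that $\xi_f=\sum_kp_k\xi_k$ in $L^2(P)$.

Let $\Gamma=N(x_0,\Sigma)$ be the law of $(X_1,X_3)$ in either experimental arm. Let $v$ be $\phi$ or $\phi+\psi$. Both lie in $L^2(\Gamma)$ by \eqref{eq:cells}. The isometry of \citet{bargmann}, after a linear change of variables, states that $\|v\|^2_{L^2(\Gamma)}$ is a constant multiple of
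\begin{equation}\label{eq:bargmann}
\iint_{\R^2\times\R^2}|N_\Sigma*v(x+\mathrm iy)|^2\exp\{-(x-x_0)'\Sigma^{-1}(x-x_0)-y'\Sigma^{-1}y\}\,dx\,dy .
\end{equation}
Since $(X_1,X_3)$ is $(X,X)$ plus independent errors, Fubini's theorem gives
\[
N_\Sigma*v(z,w)=\E\big[\bar v(z+X-\E X,\ w+X-\E X)\big].
\]
So $N_\Sigma*v$ has period $2\pi\mathrm i$ in each argument, and it has an expansion $\sum_{j,l\in\mathbb Z}p_{jl}\exp(jz+lw)$.

Fold the $y$ integral in \eqref{eq:bargmann} onto $[0,2\pi]^2$. The folded weight is continuous and positive, so it is bounded above and below. By Parseval's identity, for any periodic entire function the integral is comparable to the sum of the integrals of the individual terms of its expansion. The expansion therefore converges unconditionally in the norm \eqref{eq:bargmann}.

Each $\exp(jz+lw)$ is a multiple of $N_\Sigma*(q_j\tilde q_l)$. Hence $v=\sum_{j,l}v_{jl}q_j\tilde q_l$ unconditionally in $L^2(\Gamma)$, for some coefficients $v_{jl}$. By Lemma \ref{lm:gauss}(b), we may apply the bar operation term by term, so the $v_{jl}$ are the Laurent coefficients of $\bar v$. Grouping terms by $j+l$ shows that the pair $(\phi,\psi)$ belonging to $\sum_{|k|\le k_0}p_kf_k$ converges in $L^2(\Gamma)$ to the pair belonging to $f$ as $k_0\to\infty$. In each observational arm, the law of $(X_1,X_3)$ is dominated by a multiple of $\Gamma$. Convergence in $L^2(P)$ now follows from \eqref{eq:cells}.
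\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
(a) Let $\varphi$ be an influence function, and take a bounded $g\in H_6$ supported on $D=d$. The residual $Y(d)-h_d$ is independent of $(S_2(d),U)$, so the paths \eqref{eq:tilt} apply to $g$ without truncation. Along them, $\E[Y(d)]$ has derivative $\E[Y(d)g]+\E[\lambda_0]$, and the other arm is unchanged. Letting $\|\lambda_0\|_2\to0$ gives
\[
(2d-1)\E[Y(d)g]=\pi_O\,\E\big[e_d(U)\,\varphi(Y(d),S(d),d,O)\,g\big].
\]
Since $g$ is arbitrary, for almost every $(s_2,s_3,y,y',u)$,
\[
\int\{\varphi(y,s,d,O)-\varphi(y',s,d,O)\}\,a_d(s_1\mid s_2,u)\,ds_1=\frac{(2d-1)(y-y')}{\pi_O\,e_d(u)}.
\]
For almost every $(s_2,s_3,y)$, the section of $\varphi$ is square integrable under the conditional law of $Z_1$, which is a location mixture of $N_{\Sigma_1}$. By Lemma \ref{lm:gauss}(b), both $1/\Lambda$ and $1/(1-\Lambda)$ extend to entire functions of order at most two. Subtracting one from each, the same is true of the odds $\Lambda/(1-\Lambda)$ and of its reciprocal. The odds therefore has no zeros, and by Hadamard's factorization theorem its logarithm is a polynomial of degree at most two. This polynomial is strictly increasing on $\R$, so it is affine.

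Conversely, absorb the affine map into $(\kappa_0,\kappa)$, so that $\Lambda$ is the logit. The function $q=1+q_{1-2d}$ is positive, and $e_d\E_*[q]=1$, where $\E_*$ conditions on $(S_2(d),U)$. Along a bounded path, conditions (1)--(4) give
\begin{multline*}
\E_\theta[Y(d)]-\E_\theta[h_d\mid G=E,D=d]-\E_\theta[\one\{D=d\}q(Y-h_d)\mid G=O]\\
=\E_\theta\big[(1-e_{d,\theta}\E_{*,\theta}[q])\,\E_{*,\theta}[Y(d)-h_d]\big].
\end{multline*}
Both factors on the right are uniformly $O(\theta)$. Differentiating at zero shows that $\IF$ is an influence function.

(b) The first statement follows from Lemma \ref{lm:scores} and Theorem \ref{thm:count}(c). The bound equals $\E[\IF^2]$ if and only if $\IF$ is orthogonal to every $\xi_k$.

Fix $k\ge2$ and let $M_k=\E[r^k]$, where $r=\exp X$. Let $I_k$ consist of the pairs $(j,l)$ with $j,l\ge0$ and $j+l=k-1$, together with those with $j,l\ge1$ and $j+l=k$. For $f_k$, the function $\phi+\psi$ is the sum of $q_j\tilde q_l$ over the first group, and $-\phi$ is the sum over the second. So $\psi$ is the sum over $I_k$. Normality gives
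\begin{gather*}
\operatorname{Cov}(h_d,q_j\tilde q_l)=M_{j+l}\operatorname{Cov}(h_d,jX_1+lX_3),\\
\E_*[q_jq_{\pm1}]=r^{j\pm1}\exp(\pm j\sigma_1^2),\qquad
\E_*[(Y(d)-h_d)\tilde q_l]=l\delta_dr^l .
\end{gather*}
Substituting into \eqref{eq:cells}, and writing $e=e(U)$, we obtain
\begin{align*}
\E[\IF\,\xi_k]={}&\binom k2\Big(\frac{\gamma_0M_{k-1}}{\pi_0}-\frac{\gamma_1M_k}{\pi_1}\Big)\\
&+\frac{\delta_1}{\pi_O}\sum_{(j,l)\in I_k}l\,\E\big[r^{j+l}\{e+(1-e)\exp(-j\sigma_1^2)\}\big]\\
&-\frac{\delta_0}{\pi_O}\sum_{(j,l)\in I_k}l\,\E\big[r^{j+l}\{1-e+e\exp(j\sigma_1^2)\}\big].
\end{align*}
Increasing functions of $X$ are positively correlated, so $M_{k-1}\le M_k/M_1$ and $\E[er^k]\ge\E[e]M_k$. The first two lines are thus $O(k^2M_k)$. The last sum has nonnegative terms, and its term $(j,l)=(k-1,1)$ is at least $\exp\{(k-1)\sigma_1^2\}\E[e]M_k$. Hence $\E[\IF\,\xi_k]\ne0$ for large $k$ if $\delta_0\ne0$.

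Relabeling the treatments and replacing $X$ by $-X$ exchanges $\xi_k$ and $\xi_{1-k}$ up to sign. So orthogonality to all $\xi_k$ also requires $\delta_1=0$. When $\delta_0=\delta_1=0$, only the first line remains. Since $M_k/M_{k-1}$ is strictly increasing, that line vanishes for all $k\ge2$ if and only if $\gamma_0=\gamma_1=0$. If all four constants vanish, the formula and its relabeled version give orthogonality for every $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feasible}]
On each half of the sample, the statistic is a sum of three stratum means, as in \eqref{eq:cells}. Condition on the stratum labels and on the other half, and compare it with the same statistic computed from the true bridges. By Lemma \ref{lm:powers}(b), the difference has conditional mean $o_P(n^{-1/2})$. Consistency in $L^4$ makes every product of two bridges consistent in $L^2$, so the difference has conditional variance $o_P(n^{-1})$. By Chebyshev's inequality it is $o_P(n^{-1/2})$.

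With the true bridges, the three population means sum to zero. The stratum frequencies are consistent, so $\sqrt n\,\hat T=n^{-1/2}\sum_i\xi(W_i)+o_P(1)$. The matrix $\Omega$ is nonsingular by Theorem \ref{thm:tangent}. Part (a) follows from Le Cam's third lemma and $\xi\perp\Tan$. In part (b), $\IF-c'\Omega^{-1}\xi$ is the residual from projecting $\IF$ on the span of $\xi$. By Theorem \ref{thm:count}(c), these spans increase to a dense subspace of $\Tan^\perp$, so the residual variance decreases to the bound.
\end{proof}

\end{document}
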